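# When Can Contrastive Representation Learning Compete with Supervision?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive unsupervised representation learning (CURL) replaces labels by pairs, or blocks, of similar inputs. Arora et al. (2019) identified the ideal guarantee for it: the learnt representation should compete with the best *supervised* representation of the same class. They showed that their algorithm lacks this property. We ask whether any algorithm has it when the number of latent classes is unrestricted, and prove that none does. For every block size, we construct models whose contrastive data have exactly the same law. Each is solved almost perfectly by a mean classifier, yet contrastive pre-training leaves every algorithm near chance level. We then recover a competitive guarantee in two ways. For representations of norm $B$, a new loss with a PAC-Bayes bound succeeds with blocks of size $O(B^2)$, which is optimal up to logarithmic factors in the sample size. If similar inputs have mutual information at most $I_0$, pairs suffice, and the required output dimension is $e^{\Theta(I_0)}$.

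## 1 INTRODUCTION

CURL trains a feature map on inputs known to be similar, then fits a linear classifier on a few labelled examples. Its appeal rests on the hope that these features are as good as those learnt from plentiful labels.

Existing theory proves weaker statements. Arora et al. (2019) bound the supervised loss by the *contrastive* loss. Nozawa et al. (2020) give a PAC-Bayes version, and later work refines such bounds (van Elst and Ghoshdastidar, 2024; Wang et al., 2026). They are uninformative when the good supervised representations have a large contrastive loss. Other analyses need the function class to approximate the unrestricted minimiser of the contrastive loss (Tosh et al., 2021; HaoChen et al., 2021; Li et al., 2026).

Arora et al. call a comparison with the best supervised loss the *ideal result*. They prove a weaker version under intraclass concentration, and show that minimising their loss fails in general. Bao et al. (2022) obtain a result of this kind for two classes, from pairs marked similar or dissimilar. The framework, however, is intended for very many latent classes. To our knowledge, it was open whether another loss, more negative samples or a larger encoder could give the ideal result there.

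**Our contributions.** We answer this question with three theorems. None of them restricts the number of latent classes or their overlap.

1. The ideal result fails for **every** algorithm, every approximation factor and every fixed block size, even with unlimited data (Theorem 1). The algorithm may leave the given class and use a much larger dimension.
2. A new block loss competes with the best mean classifier up to $5B^2/b$ and a PAC-Bayes term, where $b$ is the block size (Theorem 6). Together with Theorem 1, this places the critical block size at $B^2$, up to logarithmic factors in the sample size.
3. Pairs suffice when similar inputs share at most $I_0$ nats of information (Theorem 8). The output has dimension $e^{O(I_0+1)}$, and exponential growth is necessary.

## 2 CONTRASTIVE LEARNING WITH LATENT CLASSES

### 2.1 LEARNING FRAMEWORK

**Latent classes and blocks.** A *model* consists of a distribution $\rho$ on latent classes and a distribution $\mathcal D_c$ on the input space $X$ for each class $c$. A *block* of size $b$ is generated by drawing $c\sim\rho$ and then $b$ independent points from $\mathcal D_c$. Its law is
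$$P_b=\mathbb E_{c\sim\rho}\,\mathcal D_c^{\,b}.$$
The learner observes $m$ independent blocks. A similar pair with $k$ negative samples can be assembled from $k+1$ blocks of size two, so any number of negatives is covered.

**Loss functions.** Throughout, $\ell$ is the hinge loss $\max\{0,1-v\}$ or the logistic loss $\log_2(1+e^{-v})$. Both are non-negative, convex, non-increasing and $\frac32$-Lipschitz. Both satisfy $\ell(0)=1$ and $\ell(v)\le 2e^{-v}$. On the balanced binary task given by classes $c,c'$, a score $g:X\to\mathbb R$ has loss
$$L_{c,c'}(g)=\tfrac12\,\mathbb E_{x\sim\mathcal D_c}\ell(g(x))+\tfrac12\,\mathbb E_{x\sim\mathcal D_{c'}}\ell(-g(x)).$$

**Linear and mean classifiers.** Let $\mathcal F$ be a class of maps $f:X\to\mathbb R^d$ with $\|f(\cdot)\|\le B$, and write $\mu_c=\mathbb E_{\mathcal D_c}f$. With $c,c'$ drawn independently from $\rho$, set
$$L_{\sup}(f)=\mathbb E\inf_{w}L_{c,c'}(w\cdot f),\qquad L^W_{\sup}(f)=\mathbb E\inf_{\|w\|\le W}L_{c,c'}(w\cdot f),$$
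$$L^\mu_{\sup}(f)=\mathbb E\,L_{c,c'}\big((\mu_c-\mu_{c'})\cdot f\big).$$
Thus $L_{\sup}\le L^{2B}_{\sup}\le L^\mu_{\sup}$. The choice $w=0$ gives $L_{\sup}\le1$, so a loss of $1$ means that the representation is useless.

Earlier papers condition on $c\ne c'$. This turns each of our losses $L$ into $(L-\tau)/(1-\tau)$, where $\tau=\Pr(c=c')$. Duplicating classes makes $\tau$ arbitrarily small and changes none of our quantities, so our lower bounds also apply under that convention.

### 2.2 COMPETITIVE GUARANTEES

Arora et al. (2019, Section 5.1) state the ideal result in two forms, one with $L_{\sup}$ on both sides and one with $L^\mu_{\sup}$ on both sides. Either form implies
$$L_{\sup}(\hat f)\le\alpha\,L^\mu_{\sup}(f)+\eta\,\mathrm{Gen}_m\qquad\forall f\in\mathcal F, \tag{1}$$
where $\hat f$ is the learnt map, $\alpha$ and $\eta$ are constants, and $\mathrm{Gen}_m\to0$ as $m\to\infty$.

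We allow $\hat f\notin\mathcal F$. Some limit on its dimension, or on the number of downstream labels, is then needed. Otherwise, on a finite $X$, the one-hot encoding of $X$ satisfies (1) without any pre-training.

Known negative results do not decide (1). The counterexamples of Arora et al. concern the minimisers of one loss. Those of Saunshi et al. (2022) concern analyses that ignore the function class. Mixtures need not be identifiable from small blocks (Vandermeulen and Scott, 2019), but this alone does not prevent one representation from serving all the compatible models.

## 3 AN IMPOSSIBILITY THEOREM

In the next statement, $m=\infty$ means that the algorithm is given the law $P_b$ itself.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $A,a>0$ with the following property. Let $b\ge2$ and $K\ge1$ be integers, and let $m\in\{1,2,\dots,\infty\}$. There are a dimension $d$ and a norm bound $B$, independent of $K$, with*
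$$d,\ B^2\ \le\ A\min\{b^8,\ b\ln^8(mb)\},$$
*a set $X$ of size $Kd$, a class $\mathcal F$ with $\ln|\mathcal F|\le A|X|$, and a model $\mathcal M_f$ for each $f\in\mathcal F$, such that:*

*(i) Under $\mathcal M_f$, both $L^\mu_{\sup}(f)\le\varepsilon$ and $L^{A}_{\sup}(f)\le\varepsilon$.*

*(ii) Every algorithm mapping $m$ blocks of size $b$ to some $\hat f:X\to\mathbb R^D$, with $D+1\le a|X|$, has $\mathbb E\,L_{\sup}(\hat f)\ge1-\varepsilon$ under some $\mathcal M_f$.*

*(iii) Every algorithm given $m$ blocks of size $b$, and $n\le a|X|$ labelled examples of a random task, has expected classification error at least $\frac12-\varepsilon$ under some $\mathcal M_f$.*

*When $m=\infty$, all the models $\mathcal M_f$ have the same block law $P_b$.*

Take $m=\infty$, $\varepsilon$ small compared with $1/\alpha$, and $K$ large. Since $L_{\sup}\le1$, part (ii) gives $L_{\sup}(\hat f)\ge\frac12$ with probability at least $1-2\varepsilon$. Hence (1) fails for any $\alpha$ and $\eta$. Moreover, one-hot encoding uses dimension $|X|$ and $O(|X|)$ labels at fixed accuracy. On these models, pre-training saves at most a constant factor over memorisation.

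We first present the construction for pairs, where it is explicit.

### 3.1 HIDDEN COLOURINGS

Let $X_0$ consist of $M$ *cells* of $NK$ points each. A *colouring* $\chi$ gives each point one of $N$ colours, with $K$ points of each colour in each cell. The learner knows the cells but not $\chi$.

A *regular class* chooses one colour in each cell, independently and uniformly. Its distribution is uniform on the $MK$ points so selected. Two regular classes make different choices in most cells. They are therefore easy to separate once the cell and the colour of a point are known.

For $z\in X_0^s$, let $r(z)$ be $s$ minus the number of cells met by $z$. Blocks of size $s$ from regular classes have law
$$P_s^\chi(z)=|X_0|^{-s}N^{r(z)}\,\mathbf 1[\text{points of }z\text{ that share a cell share a colour}]. \tag{2}$$
Indeed, the class must choose the right colour in $s-r(z)$ cells, after which $z$ has probability $(MK)^{-s}$.

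**The case of pairs.** For $s=2$, the law (2) reveals $\chi$ only because pairs in one cell with different colours never occur. We can supply them. For each such ordered pair $(x,x')$, add a class uniform on $\{x,x'\}$, with weight $2N|X_0|^{-2}$.

Before renormalising, any two distinct points of a cell now have mass $N|X_0|^{-2}$, whatever their colours. Every diagonal pair $(x,x)$ gains the same mass. The pair law is thus independent of $\chi$, and the added classes have total weight only $2(N-1)/M$.

### 3.2 MASKING BLOCKS OF ANY SIZE

In a larger block, repeated points can betray the added classes. We remove this effect by combining classes of many sizes. For $z=(z_1,\dots,z_s)$, write $\widehat{\mathcal D}_z=\frac1s\sum_i\delta_{z_i}$.

**Lemma 2.** *Let $q\ge2$ and $S=8q^4$. There are reals $\gamma_1,\dots,\gamma_S$ with $\sum_s|\gamma_s|\le2$ such that every distribution $\mathcal D$ on a finite set satisfies*
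$$\mathcal D^{\,q}=\sum_{s=1}^S\gamma_s\,\mathbb E_{z\sim\mathcal D^s}\,\widehat{\mathcal D}_z^{\,q}.$$

*Proof.* A draw from $\mathbb E_z\widehat{\mathcal D}_z^{\,q}$ has the form $(z_{i_1},\dots,z_{i_q})$, with independent uniform indices in $\{1,\dots,s\}$. Equalities between the indices define a partition of $\{1,\dots,q\}$. A given partition with $j$ parts has probability
$$t^{q-j}\prod_{i=1}^{j-1}(1-it),\qquad t=1/s.$$
This polynomial has degree less than $q$. At $t=0$ it equals $1$ for the partition into singletons and $0$ for the others. Given the partition, the law of the draw does not depend on $s$, and for singletons it is $\mathcal D^q$. It therefore suffices to arrange that $\sum_s\gamma_s\,p(1/s)=p(0)$ for all polynomials $p$ of degree at most $q$.

Let $\|p\|$ be the maximum of $|p|$ on $[0,1/(2q^2)]$. Markov's inequality for polynomials gives $\|p'\|\le4q^4\|p\|$. Every point of this interval lies within $1/(8q^4)$ of some $1/s$ with $2q^2\le s\le S$. Hence $\|p\|\le\max_{s\le S}|p(1/s)|+\frac12\|p\|$, and so
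$$|p(0)|\le2\max_{s\le S}|p(1/s)|.$$
Thus $(p(1/s))_{s\le S}\mapsto p(0)$ is a well-defined linear functional of norm at most $2$ on a subspace of $(\mathbb R^S,\|\cdot\|_\infty)$. A Hahn–Banach extension gives the $\gamma_s$. ∎

This is a form of Richardson extrapolation. The polynomial dependence on $1/s$ also underlies the small-range distributions of Zhandry (2012). The next lemma turns the signed weights into actual latent classes. It is related to the representation of finite exchangeable laws as signed mixtures (Kerns and Székely, 2006).

**Lemma 3.** *Consider finitely many models $\rho^\chi$ on a finite set, with block laws $P_s^\chi$. Suppose that, for all $s\le8q^4$,*
$$\sum_z\Big(\max_\chi P^\chi_s(z)-\min_\chi P_s^\chi(z)\Big)\le\omega_0.$$
*Then there are $\omega\le2\omega_0$ and non-negative measures $\nu^\chi$ of mass $\omega$ on additional classes, such that the models $(\rho^\chi+\nu^\chi)/(1+\omega)$ all have the same block laws of sizes at most $q$.*

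*Proof.* Let $P_s^*$ be the pointwise maximum of the $P_s^\chi$ if $\gamma_s\ge0$, and their pointwise minimum otherwise. For each $s\le S$ and each $s$-tuple $z$, add a class with distribution $\widehat{\mathcal D}_z$ and weight
$$\nu^\chi(s,z)=\gamma_s\big(P_s^*(z)-P_s^\chi(z)\big)\ge0.$$
The total weight $\omega=\sum_s\gamma_s\big(\sum_zP_s^*(z)-1\big)$ is independent of $\chi$ and at most $2\omega_0$.

Averaging Lemma 2 over $c\sim\rho^\chi$ gives $P_q^\chi=\sum_{s,z}\gamma_sP_s^\chi(z)\widehat{\mathcal D}_z^{\,q}$. The new block law of size $q$, multiplied by $1+\omega$, is therefore
$$P_q^\chi+\sum_{s,z}\nu^\chi(s,z)\,\widehat{\mathcal D}_z^{\,q}=\sum_{s,z}\gamma_sP_s^*(z)\,\widehat{\mathcal D}_z^{\,q}.$$
The right-hand side does not involve $\chi$. Laws of smaller blocks are its marginals. ∎

**Application to colourings.** Take $N\ge3$ and $M=4N^2S^2$. By (2), the summand in Lemma 3 vanishes when $r(z)=0$, and is at most $2|X_0|^{-s}(N^{r(z)}-1)$ in all cases. For uniform $z$, the $i$-th point falls in an already visited cell with conditional probability at most $(i-1)/M$. Hence
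$$\mathbb E\,N^{r(z)}\le\prod_{i=1}^s\Big(1+\frac{N(i-1)}M\Big)\le e^{1/(8N)}\le1+\frac1{4N}.$$
Lemma 3 applies with $\omega_0=1/(2N)$. We call the resulting models *masked*. They have three properties.

- A class is regular with a probability that is at least $1-1/N$ and independent of $\chi$.
- Blocks of size at most $q$ have a law independent of $\chi$.
- A permutation of $X_0$ that maps cells to cells carries the model of $\chi$ to the model of the permuted colouring.

The last two properties imply that the law of a single point is uniform.

### 3.3 PROOF OF THEOREM 1

**Parameters.** Choose $N\ge3$ with $(3+2\ln N)/N\le\varepsilon$, so that $5/N\le\varepsilon$ as well. Choose $a\le N^{-2}$ with $a\ln(2e/a)\le 2N^{-3}$. Let
$$(G,q)=(1,\,b)\qquad\text{or}\qquad(G,q)=\big(b,\,\lceil\log_2(Nmb)\rceil\big),$$
whichever makes $Gq^8$ smaller. When $m=\infty$, take the first.

Let $X$ be the disjoint union of $G$ copies of $X_0$, with $M=256N^2q^8$ as above. Given a colouring $\chi$ of $X$, a class $c$ consists of one independent *component* from the masked model of each copy. Its distribution $\mathcal D_c$ is the uniform mixture of the $G$ components.

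Let $v(x)$ record the cell and the colour of $x$. It takes $d=GMN$ values. With $e_v$ denoting the standard basis of $\mathbb R^d$, define
$$f_\chi(x)=B\,e_{v(x)},\qquad B^2=GM\ln N,$$
and let $\mathcal F=\{f_\chi\}$. Then $|X|=Kd$ and $\ln|\mathcal F|\le|X|\ln N$. The size bounds hold for a suitable $A$ depending only on $N$.

**Part (i).** Let $x\sim\mathcal D_c$, and write $\mathcal D_c(v)$ for the mass of the points with $v(\cdot)=v$. The mean classifier gives $x$ the score $B^2[\mathcal D_c(v(x))-\mathcal D_{c'}(v(x))]$. This is at least
$$\ln N\cdot\mathbf 1[x\text{ comes from a regular component}]-B^2\,\mathcal D_{c'}(v(x)). \tag{3}$$
Since $c'$ is independent of $x$ and the marginal is uniform, the last term has mean $B^2/d=(\ln N)/N$. By symmetry between $c$ and $c'$,
$$L^\mu_{\sup}(f_\chi)\le\ell(\ln N)+\frac1N+\frac{3\ln N}{2N}\le\varepsilon.$$

For the second claim, let $u_c\in\{0,1\}^d$ mark the coordinates selected by the regular components of $c$. The vector $w=(u_c-u_{c'})(\ln N)/B$ has norm at most $\sqrt{2\ln N}\le A$. Its score is also at least (3), so the same bound applies.

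**The blocks are uninformative.** Draw $\chi$ uniformly. It suffices to prove (ii) and (iii) on average over $\chi$.

The copy containing each sampled point is uniform, and these choices are independent of one another and of $\chi$. Call the sample *crowded* if some block has more than $q$ points in one copy. This is impossible when $q=b$. For the other choice of $(G,q)$, it has probability at most
$$m\,b\binom b{q+1}b^{-(q+1)}\le mb\,2^{-q}\le1/N.$$
Given any uncrowded assignment of copies, the law of the sample does not depend on $\chi$. Replace crowded samples by a fixed dummy sample. The algorithm's input is then independent of $\chi$. The quantities in (ii) and (iii) lie in $[0,1]$, so their expectations change by at most $1/N$.

We also associate with each class $c$ a class $c^\circ$, obtained by replacing every non-regular component with a fresh regular one. Then
$$\mathbb E\,\mathrm{TV}(\mathcal D_c,\mathcal D_{c^\circ})\le1/N. \tag{4}$$
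Because $\chi$ is uniform, the support of $\mathcal D_{c^\circ}$ consists of an independent uniform $K$-subset of each cell.

**Part (ii).** Condition on $\hat f$, which is now independent of $(\chi,c,c')$. Let $\mathcal H$ be the family of sets $\{x:w\cdot\hat f(x)>\theta\}$. Its VC dimension is at most $D+1$, so Sauer's lemma gives $2|\mathcal H|\le(2e/a)^{a|X|}$. Define
$$\Delta(c)=\max_{H\in\mathcal H}\big|\mathcal D_c(H)-|H|/|X|\big|.$$
The support of $\mathcal D_{c^\circ}$ has $|X|/N$ points. By Hoeffding's (1963) bounds for sampling without replacement, each $\mathcal D_{c^\circ}(H)-|H|/|X|$ is centred and sub-Gaussian with variance proxy $N/(4|X|)$. The maximal inequality and (4) give
$$\mathbb E\,\Delta(c)\le\frac1N+\sqrt{\frac{N\ln(2|\mathcal H|)}{2|X|}}\le\frac2N.$$

Let $\psi=\min\{\ell,2\}$. Convexity and non-negativity of $\ell$ give $\psi(t)+\psi(-t)\ge2$. For any $g=w\cdot\hat f$, the function $\psi(-g)$ takes values in $[0,2]$ and its superlevel sets belong to $\mathcal H$. Its means under $\mathcal D_c$ and $\mathcal D_{c'}$ thus differ by at most $2\Delta(c)+2\Delta(c')$. Consequently,
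$$L_{c,c'}(g)\ge\tfrac12\mathbb E_{\mathcal D_c}\psi(g)+\tfrac12\mathbb E_{\mathcal D_{c'}}\psi(-g)\ge1-\Delta(c)-\Delta(c').$$
Accounting for crowded samples, $\mathbb E\,L_{\sup}(\hat f)\ge1-5/N\ge1-\varepsilon$.

**Part (iii).** Keep the labelled examples from the task $(c,c')$, but draw the test point from $(c^\circ,c'^\circ)$. By (4), this changes the expected error by at most $1/N$.

Let $p,p'$ be the conditional means of $\mathcal D_{c^\circ},\mathcal D_{c'^\circ}$ given the labelled examples. No rule has conditional error below $\frac12\sum_x\min\{p(x),p'(x)\}$.

Both $p$ and $p'$ give mass $1/(GM)$ to every cell, and at most $N/|X|$ to every point. The joint law of the classes and the examples is invariant under permutations within cells. Hence both are constant on the unseen points of each cell. Summing over cells,
$$\sum_x\min\{p(x),p'(x)\}\ge1-\frac{2nN}{|X|}\ge1-\frac2N.$$
The original expected error is therefore at least $\frac12-3/N\ge\frac12-\varepsilon$. ∎

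## 4 FROM LOWER BOUNDS TO ALGORITHMS

The hard models have two features. Their blocks are small compared with $B^2$, and their similar pairs can share an unbounded amount of information as $K$ grows. We now show that removing either feature restores a competitive guarantee.

### 4.1 BLOCKS OF CRITICAL SIZE

The block loss of Arora et al. (2019), also used by Nozawa et al. (2020), replaces $\mu_c-\mu_{c'}$ by a difference of block means. This can add noise of order $B^2/\sqrt b$ to the score, which is small only when $b\gg B^4$. We use half of each block to correct that noise.

**Corrected block loss.** Let $b=2h$, and take two independent blocks $(x_i)_{i\le b}$ and $(x_i')_{i\le b}$. Set
$$w_1=\frac1h\sum_{i=h+1}^{2h}\big(f(x_i)-f(x_i')\big).$$
For $i=1,\dots,h$, define
$$\ell_i(w)=\tfrac12\ell\big(w\cdot f(x_i)\big)+\tfrac12\ell\big(-w\cdot f(x_i')\big),\qquad w_{i+1}=w_i-\tfrac1h\nabla\ell_i(w_i),$$
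with a fixed choice of subgradient for the hinge loss.

The loss of $f$ on the two blocks is $\frac1h\sum_{i\le h}\ell_i(w_i)$. Since $\|w_i\|\le4B$, it lies in $[0,B_\ell]$ with $B_\ell=\ell(-4B^2)$. Let $L_{\rm un}(f)$ be its expectation, and $\widehat L_{\rm un}(f)$ its average over $m$ independent pairs of blocks.

Starting gradient steps from class means is used in few-shot learning (Triantafillou et al., 2020). Scoring a representation by a within-task online learner appears in Alquier et al. (2017). The point here is that the combination yields the rate $1/b$.

**Lemma 4.** *For every model and every $f$ with $\|f(\cdot)\|\le B$,*
$$L_{\sup}(f)\le L_{\rm un}(f)\le L^\mu_{\sup}(f)+\frac{5B^2}{b}.$$

*Proof.* Condition on the classes $c,c'$ of the two blocks. The vector $w_i$ is independent of $(x_i,x_i')$, so $\mathbb E\,\ell_i(w_i)=\mathbb E\,L_{c,c'}(w_i\cdot f)$. This gives the first inequality.

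Let $w^*=\mu_c-\mu_{c'}$. Convexity gives the usual online gradient inequality (Zinkevich, 2003):
$$\ell_i(w_i)-\ell_i(w^*)\le\frac h2\Big(\|w_i-w^*\|^2-\|w_{i+1}-w^*\|^2\Big)+\frac{\|\nabla\ell_i(w_i)\|^2}{2h}.$$
We have $\|\nabla\ell_i\|\le3B/2$ and $\mathbb E\|w_1-w^*\|^2\le2B^2/h$. Summing over $i$ and taking expectations, the total regret is at most $B^2+9B^2/8$. Divide by $h=b/2$, use $\mathbb E\,\ell_i(w^*)=L_{c,c'}(w^*\cdot f)$, and average over $c,c'$. ∎

For a distribution $\mathcal Q$ on $\mathcal F$, each loss is extended by averaging over $f\sim\mathcal Q$. We use the following standard inequality, applied to a loss and to one minus that loss.

**Theorem 5** (Catoni, 2003; see Alquier, 2024, Theorem 2.1). *Let $L$ and $\widehat L$ be the expected and empirical values of a $[0,1]$-valued loss on $m$ iid observations. Given a prior $\mathcal P$ and $\lambda>0$, with probability at least $1-\delta$, every $\mathcal Q$ satisfies*
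$$|L(\mathcal Q)-\widehat L(\mathcal Q)|\le\mathrm{Gen}_m(\mathcal Q):=\frac\lambda8+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac2\delta}{\lambda m}.$$

**Theorem 6.** *Fix a prior $\mathcal P$ on $\mathcal F$ and $\lambda>0$. Let $\widehat{\mathcal Q}$ have density proportional to $\exp(-\lambda m\widehat L_{\rm un}(f)/B_\ell)$ with respect to $\mathcal P$. For every model, with probability at least $1-\delta$, all $\mathcal Q$ on $\mathcal F$ satisfy*
$$L_{\sup}(\mathcal Q)\le\widehat L_{\rm un}(\mathcal Q)+B_\ell\,\mathrm{Gen}_m(\mathcal Q), \tag{5}$$
$$L_{\sup}(\widehat{\mathcal Q})\le L^\mu_{\sup}(\mathcal Q)+\frac{5B^2}b+2B_\ell\,\mathrm{Gen}_m(\mathcal Q). \tag{6}$$

*Proof.* Apply Theorem 5 to the corrected block loss divided by $B_\ell$. The first inequality of Lemma 4 gives (5). The distribution $\widehat{\mathcal Q}$ minimises the right-hand side of (5). Hence, for every $\mathcal Q$,
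$$L_{\sup}(\widehat{\mathcal Q})\le\widehat L_{\rm un}(\mathcal Q)+B_\ell\,\mathrm{Gen}_m(\mathcal Q)\le L_{\rm un}(\mathcal Q)+2B_\ell\,\mathrm{Gen}_m(\mathcal Q).$$
The second inequality of Lemma 4 gives (6). ∎

Inequality (6) is (1) with $\alpha=1$ and the additional term $5B^2/b$. The learnt representation belongs to $\mathcal F$. Its downstream classifier is a trained linear one, which need not be the mean classifier.

**The threshold.** Let $\mathcal F$ be finite and $B\ge1$, and take a uniform prior and $\lambda=\varepsilon/B_\ell$. Theorem 6 gives excess loss at most $\varepsilon$ with
$$b\ge10B^2/\varepsilon,\qquad m=O\big(B^4\varepsilon^{-2}\ln(2|\mathcal F|/\delta)\big).$$
Conversely, if $b\le B^2/(A\ln^8(mb))$, Theorem 1 forces loss $1-\varepsilon$ against a competitor with loss $\varepsilon$. At fixed accuracy, the critical block size is thus $B^2$ up to logarithmic factors.

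The competitor $L^W_{\sup}$ can be handled in the same way. Starting from $w_1=0$ with step size $W/(B\sqrt h)$ gives the familiar gap $O(WB/\sqrt b)$ of multitask learning (cf. Maurer et al., 2016). The second claim of Theorem 1(i) shows that, for $W=A$, the resulting block size $O(B^2)$ is again optimal up to logarithmic factors.

### 4.2 PAIRS WITH BOUNDED INFORMATION

We return to $b=2$, and write $(x,x^+)$ for a similar pair. For a map $U$ on $X$ with finitely many values, let $I(U)$ be the mutual information between $U(x)$ and $U(x^+)$. Let $e_U$ be its one-hot encoding.

The next lemma says that a representation which adds little information to $U$ cannot be much better than $U$ downstream.

**Lemma 7.** *Let $V:X\to\mathbb R^d$ take at most $J$ values, all of norm at most $B$. Then*
$$L_{\sup}(e_U)\le L^W_{\sup}(V)+\ell(-WB)\sqrt J\,\big(8\,[I(U,V)-I(U)]\big)^{1/4},$$
*where $I(U,V)$ denotes the information of the map $x\mapsto(U(x),V(x))$.*

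*Proof.* Write $U,V,U^+,V^+$ for the values at $x$ and $x^+$. Let $P$ be their joint law, and let $p(v\mid u)$ be the conditional law of $V$ given $U$. Set
$$\widetilde P(u,v,u^+,v^+)=P(u,u^+)\,p(v\mid u)\,p(v^+\mid u^+).$$
Expanding the logarithms shows that $\kappa:=I(U,V)-I(U)$ equals $\mathrm{KL}(P\|\widetilde P)$.

Define $\xi(x)\in\mathbb R^J$ by $\xi_v(x)=\mathbf 1[V(x)=v]-p(v\mid U(x))$. The product $\xi(x)\cdot\xi(x^+)$ lies in $[-2,2]$ and has mean zero under $\widetilde P$. Conditional independence given the class, followed by Pinsker's inequality, gives
$$\mathbb E_{c\sim\rho}\|\mathbb E_{\mathcal D_c}\xi\|^2=\mathbb E_P[\xi(x)\cdot\xi(x^+)]\le4\,\mathrm{TV}(P,\widetilde P)\le\sqrt{8\kappa}. \tag{7}$$

Given $\|w\|\le W$, the score $g(x)=\sum_vp(v\mid U(x))\,w\cdot v$ is linear in $e_U$. For either sign $y$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E_{\mathcal D_c}\ell(yg)-\mathbb E_{\mathcal D_c}\ell(y\,w\cdot V)\le-\sum_v\ell(y\,w\cdot v)\,\mathbb E_{\mathcal D_c}\xi_v\le\ell(-WB)\sqrt J\,\|\mathbb E_{\mathcal D_c}\xi\|.$$
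This bound is uniform in $w$. Apply it to both classes of a task, take the infimum over $w$, average over tasks and use (7). ∎

The algorithm concatenates members of $\mathcal F$ until the information stops growing. This is an entropy-increment argument in the style of Tao (2006). Błasiok et al. (2024) use a similar plateau for supervised losses, and Ji et al. (2019) train discrete codes by maximising mutual information.

**Theorem 8.** *Given $d,B,W$ and $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Let $\mathcal F$ be a finite class of maps into $\mathbb R^d$ with norm at most $B$, and let $I_0\ge0$. There is an algorithm which, from*
$$m\ge C(I_0+1)^3\ln(2|\mathcal F|/\delta)+e^{C(I_0+1)}$$
*similar pairs, returns $\hat f$ of dimension at most $e^{C(I_0+1)}$. For every model in which $x$ and $x^+$ have mutual information at most $I_0$, with probability at least $1-\delta$,*
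$$L_{\sup}(\hat f)\le\min_{f\in\mathcal F}L^W_{\sup}(f)+\varepsilon.$$

*Proof.* Fix an $\varepsilon/(3W)$-net, with $J\ge2$ points, inside the ball of radius $B$ in $\mathbb R^d$. Let $\bar f$ be $f$ rounded to this net. Then $L^W_{\sup}(\bar f)\le L^W_{\sup}(f)+\varepsilon/2$. Put
$$\beta=\frac{\varepsilon^4}{384\,J^2\,\ell(-WB)^4},\qquad T=\lceil I_0/\beta\rceil+2.$$
A *code* of length $t$, with $0\le t\le T$, is a map $U=(\bar f_1,\dots,\bar f_t)$ with $f_i\in\mathcal F$. Let $\widehat I(U)$ be the mutual information of the empirical law of $(U(x),U(x^+))$. The algorithm picks a code $\widehat U$ maximising $\widehat I(U)-\beta t$ and returns $\hat f=e_{\widehat U}$. Its dimension is at most $J^T$.

We first show that $|\widehat I-I|\le\beta$ for all codes. Two laws on $Z$ points at total variation distance at most $\zeta\le\frac12$ have entropies differing by at most $\zeta\ln Z+h_2(\zeta)$, where $h_2$ is the binary entropy (Audenaert, 2007). Apply this to the joint law and its two marginals. It then suffices that each empirical joint law is within $\zeta$ of the true one, where
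$$4\zeta T\ln J+3h_2(\zeta)\le\beta.$$
We may take $1/\zeta=O(I_0+1)$. By Hoeffding's inequality and a union bound over codes and events, the failure probability is at most
$$(T+1)\,|\mathcal F|^T\,2^{J^{2T}}e^{-2m\zeta^2}.$$
This is at most $\delta$ when $C$ is large enough.

Assume that all the estimates are accurate. The empty code has objective zero. By the data-processing inequality, the length $\hat t$ of $\widehat U$ therefore satisfies
$$\beta\hat t\le\widehat I(\widehat U)\le I_0+\beta,$$
so $\hat t<T$. Hence $(\widehat U,\bar f)$ is a code for every $f\in\mathcal F$. Optimality gives $\widehat I(\widehat U,\bar f)\le\widehat I(\widehat U)+\beta$, and thus $I(\widehat U,\bar f)-I(\widehat U)\le3\beta$. Lemma 7 now yields $L_{\sup}(\hat f)\le L^W_{\sup}(\bar f)+\varepsilon/2$. ∎

Taking $W=2B$ covers the mean classifier.

**Exponential growth is necessary.** Apply Theorem 1 with $b=2$, $m=\infty$ and $\varepsilon=1/4$, so that $d$ and $B$ are absolute constants. For large $I_0$, choose $K$ with $e^{I_0}/2\le|X|\le e^{I_0}$. The mutual information of a pair is at most $\ln|X|\le I_0$. Yet every algorithm with output dimension at most $ae^{I_0}/2-1$ has expected excess loss at least $1/2$ on some model.

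For these constants, the dimension needed to compete from pairs is therefore $e^{\Theta(I_0)}$. This gives a worst-case counterpart to the proposal of Tian et al. (2020) that views should share no more information than the task needs.

## 5 CONCLUSION

With an unrestricted number of latent classes, no algorithm achieves the ideal result of Arora et al. (2019) from blocks of a fixed size. A small proportion of extra classes can erase every trace of a nearly perfect representation from the contrastive data. A competitive guarantee returns when blocks have size of order $B^2$, or when the output dimension is exponential in the information shared by a pair.

These are worst-case results, and the hard models rely on exact cancellation. Two quantitative questions remain open. With unlimited data, our bounds place the critical block size only between $B^{1/4}$ and $B^2$. Also, the constant $C$ in Theorem 8 is exponential in $d$, and we make no claim that its algorithm is efficient.
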